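# Identification and Estimation of Nonparametric Structural Models without Excluded Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $Y=m(Z,W)+\varepsilon$ with $E(\varepsilon|W)=0$, where $Z$ is endogenous and every exogenous variable enters the structural function. The vector $(Z,W)$ has a positive continuous density on a cube of dimension $d$, and $m$ has $s$ square-integrable derivatives, for an integer $s>d/2$. Both the order condition and completeness fail. We show that $m$ is nevertheless identified for almost every density of Hölder order $p<s$, in the sense of prevalence, and for no density of order $p\ge s$. If $Z$ given $W$ follows a one-parameter natural exponential family, then $m$ is identified exactly when the natural parameter is nowhere $s$-smooth.

We also derive minimax $L^2$ rates. At almost every density of order $p<s$ the rate is an explicit power of $n$, up to logarithms, and a valid excluded instrument with finitely many values does not improve the exponent. Gaussian random densities with product Matérn covariance that are rougher than $m$ also give polynomial rates, with an exact exponent when $s$ is large enough. In the exponential family with a Hölder and uniformly rough parameter, such as a Brownian path, the rate is exactly $(\log\log n)^{-s}$. One closed-form estimator, which needs only $s$, attains all these upper bounds.

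## 1 Introduction

The hardest part of an instrumental variables (IV) study is usually to defend the exclusion restriction. Exogenous variables are often available, but few of them can be assumed to have no direct effect on the outcome. This paper asks what can be learned about a nonparametric structural function when none of them is excluded. The model is

$$Y=m(X)+\varepsilon,\qquad X=(Z,W),\qquad E(\varepsilon\,|\,W,S)=0. \tag{1}$$

Here $Z$ is endogenous, $W$ is exogenous, and both are continuously distributed. The function $m$ need not be separable in $Z$ and $W$. The variable $S\in\{1,\dots,L\}$ is an optional excluded instrument. Our main case is $L=1$, in which there is no excluded instrument at all.

The existing theory does not apply to (1). Newey and Powell (2003) and Darolles, Fan, Florens and Renault (2011) identify $m$ through completeness, which Andrews (2017) shows to be generic when there are continuous excluded instruments. In (1) completeness always fails, because each value of $W$ supplies only $L$ equations for the function $m(\cdot,w)$. Hall and Horowitz (2005) and Shen et al. (2025) derive convergence rates with exogenous regressors, but they need an excluded instrument that is complete given those regressors.

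Our starting point is Kim (2004), who treats regressors and instruments with common elements. He identifies $m$ by holding the common element fixed and requiring that the sections of the joint density, taken at a sequence of values of the excluded instrument, span $L^2$. His conditions also carry two smoothness indices, one for the density and one for $m$. His rate theorems set them equal and impose the order condition. We show that a gap between the two indices can do the work of an excluded instrument. The sections of the density are then taken at nearby values of the common element itself.

Throughout, $X$ has a positive continuous density on $[0,1]^d$, and $m$ belongs to the Sobolev space $H^s$, with $s>d/2$ an integer. We obtain three sets of results.

1. **Identification.** Among densities of Hölder order $p$, none identifies $m$ if $p\ge s$, and almost every one does if $p<s$. For a natural exponential first stage with scalar $Z$, we give a necessary and sufficient condition that involves no genericity.

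2. **Estimation.** For $L=1$, a closed-form Tikhonov estimator with regularization parameter $1/n$ is consistent whenever $m$ is identified.

3. **Optimal rates.** We prove lower bounds that hold at each fixed density, even if that density is known. Our estimator matches them in the settings of Theorems 4.2–4.4. No source or link condition is assumed.

For scalar $Z$ and $W$ and any integer $s\ge2$, the results specialize as follows.

| Density of $(Z,W)$ | Minimax $L^2$ error |
|---|---|
| Any density of Hölder order $p\ge s$ | $m$ is not identified |
| Exponential family whose parameter is a Brownian path | $\asymp(\log\log n)^{-s}$ |
| Constant plus an Ornstein–Uhlenbeck sheet, conditioned to be positive and normalized | $n^{-s/(2s+6)+o(1)}$ |
| Almost every density of Hölder order $1/2$ | $n^{-s/(2s+5)}$, up to logarithms |

Other work dispenses with exclusion by restricting the form of $m$. Tsyawo (2023) and Gao and Wang (2023) use a nonlinear first stage to identify parametric models. Guo, Zheng and Bühlmann (2022) identify a constant treatment effect when the direct effect lies in a prescribed linear space.

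The idea that irregular variation in a treatment can be separated from a smooth direct effect is also not new. It underlies the regression discontinuity and kink designs of Hahn, Todd and van der Klaauw (2001) and Card, Lee, Pei and Weber (2015), which recover an average effect at a threshold. It appears in the literature on spatial confounding (Paciorek, 2010), where Datta and Stein (2025) give sharp smoothness conditions for estimating a scalar slope between Gaussian fields. We know of no earlier result that identifies the whole nonseparable function in (1) from mean independence and smoothness, or that gives its optimal rate.

Section 2 treats identification, Section 3 the estimator, and Section 4 the optimal rates. The proofs are in the appendices.

**Notations.** $\mathcal Z=[0,1]^a$ and $\mathcal W=[0,1]^b$ with $a,b\ge1$, $\mathcal X=\mathcal Z\times\mathcal W$, and $d=a+b$. We write $\|\cdot\|$ for $L^2$ norms and operator norms, $\|\cdot\|_s$ for the norm of $H^s=H^s(\mathcal X)$, and $|\cdot|$ for Euclidean and $\ell^2$ norms. The space $C^p$ consists of functions whose derivatives of order $\lceil p\rceil-1$ are Hölder with exponent $p+1-\lceil p\rceil$. The positive constants $c,C$ may change from line to line and never depend on $n$.

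## 2 Identification

Let $f_l(z,w)$ be the joint density of $X$ and the event $\{S=l\}$. We call $f=(f_1,\dots,f_L)$ the *design*, and assume that each $f_l$ is continuous and strictly positive on $\mathcal X$. The density of $X$ is $\bar f=\sum_l f_l$. Define

$$(T_f\delta)_l(w)=\int_{\mathcal Z}\delta(z,w)f_l(z,w)\,dz,\qquad l=1,\dots,L.$$

Two structural functions satisfy (1) for the same distribution of the data exactly when $T_f$ annihilates their difference. An integer $s>d/2$ is fixed for the rest of the paper.

**Definition 2.1** The design $f$ *identifies* $m$ if $T_f$ is one-to-one on $H^s$.

The operator $T_f$ is never one-to-one on $L^2(\mathcal X)$. To see why it can be one-to-one on $H^s$, take $L=1$ and suppose that $T_f\delta=0$. For any two values $w$ and $\omega$ of the covariate,

$$\int\delta(z,w)\{f(z,\omega)-f(z,w)\}\,dz=\int\{\delta(z,w)-\delta(z,\omega)\}f(z,\omega)\,dz .$$

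If $f$ is rougher than $\delta$, then as $\omega\to w$ the right side is negligible relative to the increment of $f$. Each limiting direction of these increments therefore gives a new equation for $\delta(\cdot,w)$.

We measure the smoothness of a design separately in its two arguments. For $0\le t\le1$ and $p>0$, let $\mathcal C^{t,p}$ be the space of continuous functions $F$ on $\mathcal X$ with

$$\|F\|_{t,p}=\sup_z\|F(z,\cdot)\|_{C^p}+\sup_{z\ne z'}\frac{\|F(z,\cdot)-F(z',\cdot)\|_{C^p}}{|z-z'|^t}<\infty .$$

In particular, $C^p(\mathcal X)\subset\mathcal C^{0,p}$.

The designs with components in $C^p(\mathcal X)$ form an open subset of the affine space $\{f\in C^p(\mathcal X)^L:\int\bar f=1\}$. We use "almost every" in the sense of prevalence (Hunt, Sauer and Yorke, 1992). A property holds for *almost every design in $C^p$* if there are a Borel set $\mathcal G$ and a random element $\xi$ of $C^p(\mathcal X)^L$ such that:

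- the property holds at every design in $\mathcal G$;
- $\xi$ has total integral zero and a compactly supported law;
- $P(f+\xi\in\mathcal G)=1$ for every $f$ in the affine space.

Such a set $\mathcal G$ is dense. In finite dimensions the notion reduces to full Lebesgue measure.

**Theorem 2.1** *Let $L\ge1$.*

*(i) If every $f_l$ belongs to $\mathcal C^{0,s}$, then $f$ does not identify $m$. In particular, no design in $C^p$ identifies $m$ when $p\ge s$.*

*(ii) If $0<p<s$, then for almost every design in $C^p$ the marginal $\bar f$ already identifies $m$. The identifying designs also form a dense $G_\delta$ subset of the designs in $C^p$.*

Part (ii) says nothing about a given design, so we next treat two concrete classes. The first is the one-parameter version of the exponential family in Newey and Powell (2003). It includes the truncated normal first stage.

**C.2.1** $L=a=1$ and $f(z,w)=q(z)r(w)e^{g(w)z}$, where $q,r,g$ are continuous and $q,r>0$.

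**Theorem 2.2** *Under C.2.1, $f$ identifies $m$ if and only if there is no nonempty open cube $U\subset\mathcal W$ with $g\in H^s(U)$.*

Under C.2.1 the increments of the conditional density at $w$ point in only one limiting direction. Identification comes from repeating the argument: if $\delta$ is in the null space, then so is $z\delta$.

In the second class the design is rough in infinitely many directions. The Matérn kernel of index $\nu$ on $\mathbb R^k$ is the stationary kernel whose spectral density is proportional to $(1+|\zeta|^2)^{-\nu-k/2}$.

**C.2.2** $L=1$, $0<t<1$ and $p>0$. Let $F=f_0+\xi$, where $f_0\in\mathcal C^{t,p}$ is positive and $\xi$ is a centered Gaussian field. Its covariance is a positive multiple of the product of a Matérn kernel of index $t$ in $z$ and one of index $p$ in $w$. The field is conditioned on $\min F>0$, and $f=F/\int F$.

The design is drawn once, and the data are then sampled from it. For $a=b=1$ and $t=p=1/2$, the covariance is proportional to $e^{-|z-z'|-|w-w'|}$, that of the Ornstein–Uhlenbeck sheet.

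**Theorem 2.3** *Under C.2.2, $f$ almost surely identifies $m$ if $p<s$, and almost surely fails to do so if $p>s$.*

**Remark 2.1** These results replace the exclusion restriction by another substantive assumption. The irregular dependence of $Z$ on $W$ must not be shared by the direct effect of $W$. A regression discontinuity design makes an assumption of this kind at one point. Theorem 2.1(i) shows that some irregularity of the design is necessary.

## 3 Regularized Estimation with Oscillating Instruments

### 3.1 Closed Form of the Estimator

The identifying information lies at fine scales of $W$. We therefore use instrument functions whose weights decay only logarithmically in their frequency.

Fix a smooth 1-periodic function $\psi$ that vanishes near the integers and satisfies

$$\int_0^1\psi^2=1,\qquad\int_0^1x^k\psi(x)\,dx=0\quad(0\le k\le 2s).$$

Let $w_1$ be the first coordinate of $w$. Let $\Phi(w)\in\ell^2$ have the coordinates

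$$j^{-3/2}1_D(w)\qquad\text{and}\qquad j^{-3/2}1_D(w)\psi(2^jw_1),$$

where $j\ge1$ and $D$ ranges over the dyadic subcubes of $\mathcal W$ of side at least $2^{-j}$. Then $\bar k=\sup_w|\Phi(w)|^2$ is finite.

Given an iid sample of size $n$, put

$$\widehat h=\frac1n\sum_iY_i\Phi(W_i),\qquad \widehat{\mathcal T}\delta=\frac1n\sum_i\delta(X_i)\Phi(W_i),\qquad \mathcal T\delta=\int\delta\,\bar f\,\Phi .$$

Let $k_X$ be the Matérn kernel of index $s-d/2$. Its reproducing kernel Hilbert space on $\mathcal X$ is $H^s$, with a norm $\|\cdot\|_*$ equivalent to $\|\cdot\|_s$ (Wendland, 2005, Chapter 10). The estimator is

$$\widehat m_n=\arg\min_{u\in H^s}\ |\widehat{\mathcal T}u-\widehat h|^2+\frac1n\|u\|_*^2. \tag{2}$$

It ignores $S$ and uses no knowledge of the design. Let $M_X=[k_X(X_i,X_{i'})]$ and $M_W=[\Phi(W_i)\cdot\Phi(W_{i'})]$. The representer theorem and the first-order condition give

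$$\widehat m_n(x)=[k_X(x,X_1),\dots,k_X(x,X_n)]\,(M_WM_X+nI)^{-1}M_W\,(Y_1,\dots,Y_n)'.$$

Estimators of this algebraic form appear in Kim (2004) and in Zhang, Imaizumi, Schölkopf and Muandet (2023). What is particular to (2) is the choice of $\Phi$. Setting the regularization parameter equal to the squared noise level follows Cheng and Yamamoto (2000).

### 3.2 Consistency and a General Bound

Fix $B,\sigma>0$. Let $\mathcal P(f)$ be the set of models (1) with design $f$, $\|m\|_s\le B$ and $E(\varepsilon^2|W,S)\le\sigma^2$. The risk of (2) is controlled by the modulus of continuity

$$\Omega_f(\eta)=\sup\{\|\delta\|:\ \|\delta\|_s\le1,\ |\mathcal T\delta|\le\eta\}.$$

**Theorem 3.1** *For every design and every $n$,*

$$\bar R_n(f):=\sup_{\mathcal P(f)}E\|\widehat m_n-m\|\le C(B+\sigma)\,\Omega_f(n^{-1/2}),$$

*where $C$ depends only on $a,b,s,\psi$. Moreover, $\Omega_f(\eta)\to0$ as $\eta\to0$ if and only if $\bar f$ identifies $m$.*

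**Remark 3.1** If $B$ and $\sigma$ are known, inference need not assume that the design is rough. The set

$$\{u:\ \|u\|_s\le B,\ \ n|\widehat{\mathcal T}u-\widehat h|^2\le\bar k\sigma^2/\epsilon\}$$

covers $m$ with probability at least $1-\epsilon$ at every design, identifying or not. Its expected $L^2$ diameter is $O(\Omega_f(n^{-1/2}))$, so it obeys each upper bound in the next section.

## 4 Optimal Convergence Rates

Define the minimax risk at the design $f$ by

$$R_n(f)=\inf_{\widetilde m}\sup_{\mathcal P(f)}E\|\widetilde m-m\|.$$

The competing estimators may use both $S$ and the true $f$. Clearly $R_n(f)\le\bar R_n(f)$. The bounds below hold for all sufficiently large $n$. Their constants, and the sample size from which they apply, may depend on $f$, $B$ and $\sigma$.

### 4.1 Polynomial Rates

For $0\le t\le1$ and $0<p<s$, set

$$\lambda=t+\frac a2,\qquad \kappa=\max\Big\{\frac db,\ \frac{s+\lambda}{s-p}\Big\},\qquad \gamma(t,p)=\frac{s}{2s+d+2\lambda+2p\kappa}. \tag{3}$$

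**Theorem 4.1** *Let $L\ge1$, $0\le t\le 1$ and $0<p<s$. Every design with components in $\mathcal C^{t,p}$ satisfies $R_n(f)\ge c\,n^{-\gamma(t,p)}$.*

**Theorem 4.2** *Let $L\ge1$ and $0<p<s$. There is a constant $A$, depending only on $a,b,s,p$, such that almost every design in $C^p$ satisfies*

$$c\,n^{-\gamma(0,p)}\le R_n(f)\le\bar R_n(f)\le C\,n^{-\gamma(0,p)}(\log n)^A .$$

The estimator discards $S$, while the lower bound allows its use. At almost every such design, a valid instrument with finitely many values can therefore improve the rate by at most a logarithmic factor.

**Theorem 4.3** *Assume C.2.2 with $p<s$. Almost surely:*

*(i) $\bar R_n(f)=O(n^{-\gamma'})$ for some $\gamma'>0$ that depends only on $a,b,s,t,p$.*

*(ii) If $(s+\lambda)/(s-p)\le d/b$, then both $R_n(f)$ and $\bar R_n(f)$ equal $n^{-\gamma(t,p)+o(1)}$.*

The condition in (ii) holds for all large $s$. For the Ornstein–Uhlenbeck sheet it holds for every $s\ge2$. We do not determine the exponent under C.2.2 when the condition fails.

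**Remark 4.1** The two terms in $\kappa$ have different origins. Suppose that we resolve $m$ at scale $1/J$, using variation in $W$ at scale $1/K$. This variation transmits $m$ with strength $J^{-\lambda}K^{-p}$.

- There are $J^d$ unknowns and $K^b$ equations, so we need $K\ge J^{d/b}$. This is what remains of the order condition.
- The direct effect at scale $1/K$ has size $K^{-s}$, and it must not hide a signal of size $J^{-s-\lambda}K^{-p}$. So we need $K\ge J^{(s+\lambda)/(s-p)}$. This is what remains of the exclusion restriction.

The resulting degree of ill-posedness is $\lambda+p\kappa$. The exponent $\gamma$ tends to $1/2$ as $s\to\infty$, and to $0$ as $p$ approaches the identification threshold $s$.

### 4.2 Exponential Families

When roughness enters through a single index, the rate is much slower. We use a quantitative form of the condition in Theorem 2.2.

**C.4.1** There are $\alpha\in(0,1)$ and $c>0$ such that, for each $w\in\mathcal W$ and $\epsilon\in(0,1]$, some $w'\in\mathcal W$ satisfies $|w'-w|\le\epsilon$ and $|g(w')-g(w)|\ge c\epsilon^\alpha$.

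A Brownian path on $[0,1]$ is almost surely Hölder continuous and satisfies C.4.1 for each $\alpha\in(1/2,1)$ (Csörgő and Révész, 1979).

**Theorem 4.4** *Assume C.2.1, with $g\in C^\beta$ for some $\beta\in(0,1]$.*

*(i) $R_n(f)\ge c(\log\log n)^{-s}$.*

*(ii) If C.4.1 also holds, then $\bar R_n(f)\le C(\log\log n)^{-s}$.*

**Remark 4.2** Severely ill-posed IV problems have logarithmic rates (Chen and Reiss, 2011). The second logarithm arises here because each conditional moment $E[Z^jm(X)|W]$ must be extracted from the irregular part of the preceding one. Every such step raises the error to a fixed power below one, so only about $\log\log n$ moments are recoverable. Part (i) shows that no estimator avoids this loss. A rough index suffices for identification, but it does not give a practically useful rate.

## A Appendices

We use standard Sobolev embedding, interpolation and multiplication results (Adams and Fournier, 2003). Let $P$ be the $L^2$ projection onto polynomials of degree less than $s$ on a cube of side $h$ in $\mathbb R^b$. Let $|v|_s$ be the $L^2$ norm of the derivatives of order $s$ on that cube. Taylor's theorem and the Bramble–Hilbert lemma (Brenner and Scott, 2008, Chapter 4) give, for $p\le s$,

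$$\begin{gathered}\|Pv\|_\infty\le C\|v\|_\infty,\qquad \|v-Pv\|_\infty\le Ch^p\|v\|_{C^p},\\ \|v-Pv\|\le Ch^s|v|_s,\qquad \|v-Pv\|_\infty\le Ch^{s-b/2}|v|_s .\end{gathered} \tag{4}$$

For $K$ a power of two, $u^K$ denotes the result of applying $P$ to $u$ in the variable $w$, on each dyadic cube of side $1/K$.

Let $\mathcal E=L^2(\mathcal Z;H^s(\mathcal W))$, so that $\|\delta\|_{\mathcal E}\le\|\delta\|_s$. Since $2s\ge b+2$, for every $\alpha'<1$ we have

$$\|\delta(\cdot,w)\|\le C\|\delta\|_{\mathcal E},\qquad\|\delta(\cdot,w)-\delta(\cdot,w')\|\le C|w-w'|^{\alpha'}\|\delta\|_{\mathcal E}. \tag{5}$$

### A.1 Section 2

**Lemma A.1** *Let every $f_l$ belong to $\mathcal C^{t,p}$. There are a dyadic cube $U\subset\mathcal W$, smooth functions $\chi_1,\dots,\chi_{L'}$ on $\mathcal Z$, and functions $\tilde f_1,\dots,\tilde f_{L'}$ of class $\mathcal C^{t,p}$ on $\mathcal Z\times U$, with the following property. If $u,v,E_i$ are bounded, $v$ is supported in $U$, and*

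$$\delta(z,w)=v(w)\Big\{u(z)-\sum_i\chi_i(z)E_i(w)\Big\}, \tag{6}$$

*then $\|T_f\delta\|\le C\|v\|\max_i\sup_U\big|E_i-\int u\tilde f_i\,dz\big|$.*

**Proof** Let $L'$ be the maximum over $w$ of the dimension of the span of $f_1(\cdot,w),\dots,f_L(\cdot,w)$. Relabel so that the first $L'$ of these functions are linearly independent at some $w_0$.

Put $\Gamma_{li}(w)=\int f_l\chi_i\,dz$, where the smooth functions $\chi_i$ are chosen so that $\Gamma=(\Gamma_{li})_{l,i\le L'}$ is invertible at $w_0$. It is then invertible on a closed dyadic cube $U$, and its inverse is in $C^p(U)$. Define $\tilde f=\Gamma^{-1}(f_1,\dots,f_{L'})'$, so that $\int\tilde f_i\chi_{i'}\,dz=1\{i=i'\}$.

By maximality of $L'$, each $f_l(\cdot,w)$ with $w\in U$ lies in the span of the $\tilde f_i(\cdot,w)$. Hence $f_l=\sum_i\Gamma_{li}\tilde f_i$ for all $l\le L$. It follows that $(T_f\delta)_l=v\sum_i\Gamma_{li}\big(\int u\tilde f_i\,dz-E_i\big)$. ■

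**Proof of Theorem 2.1** (i) Apply Lemma A.1 with $(t,p)=(0,s)$. Take a smooth $v\ne0$ compactly supported inside $U$, a smooth $u$ outside the span of the $\chi_i$, and $E_i=\int u\tilde f_i\,dz\in C^s(U)$. Then (6) is a nonzero element of $H^s$ with $T_f\delta=0$.

(ii) The proof of Theorem 4.2 below shows that $\Omega_f(\eta)\to0$ for almost every design. Theorem 3.1 then gives the first assertion, and hence density. The non-identifying designs are the union over $k\in\mathbb N$ of the sets

$$\{f:\ T_f\delta=0\text{ for some }\delta\text{ with }\|\delta\|=1,\ \|\delta\|_s\le k\}.$$

These sets are closed because $H^s$ embeds compactly in $L^2$. ■

**Proof of Theorem 2.2** Suppose that $g\in H^s(U)$. The function $E(Z|W=w)$ is a smooth function of $g(w)$, so it belongs to $H^s(U)$. For a smooth $v\ne0$ compactly supported in $U$, the function $v(w)\{z-E(Z|W=w)\}$ is a nonzero element of $H^s$ annihilated by $T_f$.

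Now suppose that $g$ is nowhere in $H^s$. We claim that

$$\delta\in\mathcal E,\quad T_f\delta=0\quad\Longrightarrow\quad T_f(z\delta)=0 .$$

Since $z\delta\in\mathcal E$, induction then gives $T_f(z^j\delta)=0$ for all $j$. Polynomials are dense in $L^2[0,1]$, so $\delta=0$.

We prove the claim by an implicit function argument in a Banach algebra, in the manner of Arens and Calderón (1955). Let $\mathcal L(u,w)=\int\delta(z,w)e^{uz}q(z)\,dz$. By (5), $\mathcal L$ and $\partial_u\mathcal L$ are continuous, and $\mathcal L(g(w),w)=0$ for all $w$. If the claim fails, we may rescale $\delta$ so that $\partial_u\mathcal L(u_0,w_0)=1$ at some interior point $w_0$, where $u_0=g(w_0)$.

Expand $\mathcal L(u_0+u,w)=\sum_k\mathcal L_k(w)u^k$. The coefficients satisfy $\|\mathcal L_k\|_{H^s(\mathcal W)}\le C/k!$. Let $\mathcal A$ be the Banach algebra $H^s([0,1]^b)$, and for small $\epsilon\ge0$ put $\mathcal L_{k,\epsilon}(x)=\mathcal L_k(w_0+\epsilon x)$. The difference $\mathcal L_{k,\epsilon}-\mathcal L_{k,0}$ has supremum at most $C\epsilon^{1/2}/k!$, and its derivatives of order $s$ have $L^2$ norm at most $C\epsilon^{s-b/2}/k!$. Thus

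$$\|\mathcal L_{k,\epsilon}-\mathcal L_{k,0}\|_{\mathcal A}\le C\epsilon^{1/2}/k! .$$

Define $\mathcal N_\epsilon(v)=\sum_k\mathcal L_{k,\epsilon}v^k$ for $v\in\mathcal A$. As $\epsilon\to0$, these maps and their derivatives converge to $\mathcal N_0$ and its derivative, uniformly on bounded sets. Also $\mathcal N_0(0)=0$ and $D\mathcal N_0(0)=I$. Given any sufficiently small closed ball about zero, the map $v\mapsto v-\mathcal N_\epsilon(v)$ is therefore a contraction of that ball for small $\epsilon$.

Its fixed point satisfies $\mathcal L(u_0+v(x),w_0+\epsilon x)=0$. Near $(u_0,w_0)$ the function $\mathcal L$ is strictly increasing in $u$, and $g$ is continuous. Hence $g(w_0+\epsilon x)=u_0+v(x)$. So $g$ is in $H^s$ on a cube, which is a contradiction. ■

**Proof of Theorem 2.3** The increment $\xi(z,\cdot)-\xi(z',\cdot)$ is distributed as a Matérn field of index $p$, multiplied by a number that is at most $C|z-z'|^t$. Such a field has paths in $C^{p'}$ for every $p'<p$, and their norm has all moments. Kolmogorov's criterion, applied to $z\mapsto\xi(z,\cdot)$, gives

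$$F\in\mathcal C^{t',p'}\quad\text{for all }0\le t'<t,\ 0<p'<p,\quad\text{almost surely.} \tag{7}$$

For $p>s$, apply Theorem 2.1(i). For $p<s$, the proof of Theorem 4.3(i) shows that $\Omega_f(\eta)\to0$, and Theorem 3.1 applies. ■

### A.2 Section 3

**Proof of Theorem 3.1 and Remark 3.1** Let $V_1=\sqrt n\,|\widehat h-\widehat{\mathcal T}m|$. Let $V_2$ be $\sqrt n$ times the Hilbert–Schmidt norm of $\widehat{\mathcal T}-\mathcal T$ on $(H^s,\|\cdot\|_*)$. Both are norms of normalized sums of centered iid Hilbert-space elements. Hence $EV_1^2\le\bar k\sigma^2$ and $EV_2^2\le\bar k\sup_xk_X(x,x)$.

Comparing the objective in (2) at $\widehat m_n$ and at $m$ gives

$$n|\widehat{\mathcal T}\widehat m_n-\widehat h|^2+\|\widehat m_n\|_*^2\le V_1^2+\|m\|_*^2 .$$

For $\delta=\widehat m_n-m$, both $\|\delta\|_*$ and $\sqrt n|\widehat{\mathcal T}\delta|$ are therefore at most $2(V_1+\|m\|_*)$. It follows that $\sqrt n|\mathcal T\delta|\le2(1+V_2)(V_1+\|m\|_*)$. By homogeneity,

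$$\|\delta\|\le\Omega_f(n^{-1/2})\max\{\|\delta\|_s,\sqrt n|\mathcal T\delta|\}. \tag{8}$$

The risk bound follows from the Cauchy–Schwarz inequality.

The coordinates of $\Phi$ include multiples of the indicators of all dyadic cubes. So $\mathcal T\delta=0$ if and only if $T_{\bar f}\delta=0$. The unit ball of $H^s$ is compact in $L^2$, and the second assertion follows.

In Remark 3.1, coverage is Markov's inequality for $V_1^2$. The difference $\delta$ of two members of the set satisfies $\|\delta\|_s\le2B$ and $\sqrt n|\mathcal T\delta|\le2\sigma(\bar k/\epsilon)^{1/2}+CBV_2$. Now apply (8). ■

### A.3 Section 4.1: Lower Bounds

The next lemma uses the reduction to indirect regression of Chen and Reiss (2011).

**Lemma A.2** *Suppose that $\|\delta\|_s\le\Lambda\|\delta\|$ and $\|T_f\delta\|\le\varsigma\|\delta\|$ on a subspace of $H^s$ of dimension $N\ge1$. If $n\varsigma^2\le N\Lambda^2$, then $R_n(f)\ge c/\Lambda$, where $c$ does not depend on $N,\Lambda,\varsigma$.*

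**Proof** Let $\delta_1,\dots,\delta_N$ be an $L^2$-orthonormal basis of the subspace. For $e\in\{-1,1\}^N$, put $m_e=\epsilon\Lambda^{-1}N^{-1/2}\sum_ie_i\delta_i$, so that $\|m_e\|_s\le\epsilon$.

Draw $(X,S)$ from $f$. Let $Y$ equal $E[m_e(X)|W,S]$ plus an independent normal error with mean zero and variance $\sigma^2/2$. Since $\|m_e\|_\infty\le C\epsilon$, this model belongs to $\mathcal P(f)$ for small $\epsilon$.

If $e$ and $e'$ differ in one coordinate, the Kullback–Leibler divergence between the two samples is at most $Cn\epsilon^2\varsigma^2/(N\Lambda^2)\le C\epsilon^2$. For small $\epsilon$, the total variation distance is then at most $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator $\widehat e$ has expected Hamming error at least $N/4$ for some $e$.

Given $\widetilde m$, let $m_{\widehat e}$ be the nearest of the functions $m_e$, and let $h$ be the Hamming error of $\widehat e$. Then

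$$\|\widetilde m-m_e\|\ge\tfrac12\|m_{\widehat e}-m_e\|=\epsilon\Lambda^{-1}\sqrt{h/N}\ge\epsilon\Lambda^{-1}h/N .\qquad■$$

**Proof of Theorem 4.1** Let $J$ be a large power of two. For each $k\in\{d/b,\ (s+\lambda)/(s-p)\}$ we construct a subspace with

$$N\ge cJ^d,\qquad\Lambda=CJ^s,\qquad\varsigma=CJ^{-\lambda-pk}. \tag{9}$$

Lemma A.2, with a suitable $J\asymp n^{1/(2s+d+2\lambda+2p\kappa)}$, then proves the theorem.

Both constructions use the following fact. A nonnegative quadratic form with trace $\Sigma$ on an $N$-dimensional space is at most $(2\Sigma/N)\|\cdot\|^2$ on some subspace of dimension at least $N/2$.

Let $I$ and $Q$ range over the dyadic cubes of side $1/J$ in $\mathcal Z$ and $\mathcal W$. Let $u_I$ be a fixed nonzero smooth function with compact support in $(0,1)^a$ and integral zero, rescaled to $I$. Let $v_Q$ be $\prod_iw_i^s(1-w_i)^s$, rescaled to $Q$ and extended by zero. Normalize both in $L^2$.

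The products $u_Iv_Q$ have disjoint supports and are orthonormal, and $\|\phi\|_s\le CJ^s\|\phi\|$ on their span. For $F\in\mathcal C^{t,p}$, subtracting $F(z_I,\cdot)$ at a point $z_I\in I$ gives

$$\Big\|\int u_IF\,dz\Big\|_{C^p}\le CJ^{-\lambda}\|F\|_{t,p}. \tag{10}$$

*The case $k=d/b$.* Put $F_{lI}=\int u_If_l\,dz$, so that $T_f(u_Iv_Q)=(v_QF_{lI})_l$. For a power of two $K\ge J$, define a linear map by $T'(u_Iv_Q)=(v_QF_{lI}^K)_l$. Its values are piecewise polynomials of bounded degree on $K^b$ cubes, so its rank is at most $C_1K^b$.

Take the largest $K$ with $C_1K^b\le J^d/2$. Then $K\asymp J^{d/b}$, and the kernel of $T'$ has dimension at least $J^d/2$. On that kernel $T_f=T_f-T'$. By (4) and (10), the form $\|(T_f-T')\phi\|^2$ has trace at most $CJ^{d-2\lambda}K^{-2p}$. This gives (9).

*The case $k=(s+\lambda)/(s-p)$.* Let $K=J^k\ge J$, and take $U,\chi_i,\tilde f_i$ from Lemma A.1. Extend $\int u_I\tilde f_i\,dz$ from $U$ to $\mathbb R^b$ with comparable $C^p$ norm. Convolve it with a smooth compactly supported kernel of order $s$ and bandwidth $1/K$. By (10), the result $E_{iI}$ satisfies

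$$\sup_U\Big|E_{iI}-\int u_I\tilde f_i\,dz\Big|\le CJ^{-\lambda}K^{-p},\qquad\|\partial^\nu E_{iI}\|_\infty\le CJ^{-\lambda}K^{(|\nu|-p)_+}\quad(|\nu|\le s).$$

For $Q\subset U$, map $u_Iv_Q$ to the function (6) built from $u_I$, $v_Q$ and the $E_{iI}$. Extend this linearly to a map $\phi\mapsto\delta_\phi$ on a space of dimension $|U|J^d$.

Leibniz's rule gives $\|v_QE_{iI}\|_{H^s(\mathcal W)}\le CJ^{-\lambda}\max(J^s,K^{s-p})\le CJ^s$. Together with Lemma A.1, this shows that the form

$$J^{2\lambda}\|\delta_\phi-\phi\|^2+J^{-2s}\|\delta_\phi\|_s^2+J^{2\lambda}K^{2p}\|T_f\delta_\phi\|^2$$

is at most $C$ at each basis vector. It is therefore at most $2C\|\phi\|^2$ on a subspace of at least half the dimension. Since $\lambda>0$, we have $\|\delta_\phi\|\ge\|\phi\|/2$ on that subspace for large $J$. Its image satisfies (9). ■

### A.4 Section 4.1: Upper Bounds

We first show that one random block of oscillations makes the problem stable at one resolution. The rest of the design may be arbitrary, provided that its oscillations are close to an operator of low rank. The use of a random perturbation to condition an arbitrary matrix is familiar from smoothed analysis (Sankar, Spielman and Teng, 2006).

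Let $J\le H\le K=2^j$ be powers of two, with $j\ge1$. As before, $I$ and $Q$ are the dyadic cubes of side $1/J$ in $\mathcal Z$ and $\mathcal W$. Let $D$ range over the dyadic cubes of side $1/H$ in $\mathcal W$. Each $Q$ contains $M=(H/J)^b$ of them, and we assume $M\ge8$.

Fix a smooth 1-periodic function $\theta\ge0$ that has mean one and vanishes near the integers. Define

$$\Theta_I(z)=1_I(z)\prod_{i}\theta(Jz_i),\qquad\Upsilon_D(w)=1_D(w)\psi(Kw_1)\prod_{i\ge2}\theta(Hw_i),$$

$$\Psi_D(w)=H^{b/2}1_D(w)\psi(Kw_1).$$

The $\Psi_D$ are orthonormal. For a matrix $G=(G_{DI})$, let $\xi_G=\sum_{D,I}G_{DI}\Theta_I\Upsilon_D$. This function is smooth. It has integral zero and satisfies $\xi_G^K=0$, by the vanishing moments of $\psi$.

Give $H^s(Q)$ the squared norm $\|v\|^2_{(Q)}=\|v\|^2+J^{-2s}|v|_s^2$. Write $\|\cdot\|_Q$ for the norm of $\mathcal H_Q=L^2(\mathcal Z;H^s(Q))$. By scaling,

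$$\sup_Q v^2\le CJ^b\|v\|_{(Q)}^2,\qquad\sum_Q\|\delta\|_Q^2\le\|\delta\|^2+J^{-2s}\|\delta\|_s^2. \tag{11}$$

For a bounded function $u$, define $A_Q[u]:\mathcal H_Q\to\mathbb R^M$ by $A_Q[u]\delta=(\int\delta u\Psi_D)_{D\subset Q}$.

By (11), any orthonormal basis $(e_\nu)$ of $H^s(Q)$ satisfies $\sum_\nu e_\nu^2\le CJ^b$. Bessel's inequality in $w$ and Parseval's identity in $z$ then give

$$\|A_Q[u]\|_{HS}^2\le\int_{\mathcal Z\times Q}u^2\sum_\nu e_\nu^2\le CJ^b\int_{\mathcal Z\times Q}u^2. \tag{12}$$

Write $\sigma_k$ for the $k$-th largest singular value, so that $\sigma_k\le k^{-1/2}\|\cdot\|_{HS}$. For continuous $F$, put

$$\rho(F)=\max_Q\sigma_{M/4+1}\big(A_Q[F-F^K]\big),\qquad\mathcal M_F(\delta)^2=\sum_D\Big(\int\delta F\Psi_D\Big)^2 .$$

**Lemma A.3** *There are constants $c_0,C_0>0$, depending only on $a,b,s,\psi,\theta$, with the following property. Let $J^a\le c_0M$ and $\tau>0$. Let $F=F'+\tau\xi_G$, where the entries of $G$ are independent random signs or independent standard normals, and $F'$ is a continuous function independent of $G$. With probability at least $1-4J^be^{-c_0M}$, every $\delta\in H^s$ satisfies*

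$$\|\delta\|\le C_0J^{-s}\|\delta\|_s+\frac{C_0J^{a/2}}{\tau}\Big\{\mathcal M_F(\delta)+\|F\|_\infty K^{-s}\|\delta\|_s+\rho(F)\big(\|\delta\|+J^{-s}\|\delta\|_s\big)\Big\}. \tag{13}$$

**Proof** The functions $F$ that satisfy (13) for all $\delta$ form a closed set in the supremum norm. By Fubini's theorem we may treat $F'$ as fixed.

*Step 1: the random matrices.* Put $A'_Q=A_Q[F'-(F')^K]$. Let $\Pi_Q$ be the orthogonal projection of rank $M/2$ in $\mathbb R^M$ that annihilates the leading $M/2$ left singular vectors of $A'_Q$. Let $G_Q$ be the $M\times J^a$ matrix formed by the rows $D\subset Q$ of $G$.

We use Theorem 2.1 of Rudelson and Vershynin (2013). If $\zeta$ has independent centered coordinates with unit variance and uniformly bounded sub-Gaussian norm, then for any fixed matrix $R$,

$$P\big(\big||R\zeta|-\|R\|_{HS}\big|>x\big)\le2\exp(-cx^2/\|R\|^2).$$

Apply this with $\zeta=G_Qv$ for a unit vector $v$, with $x=\sqrt M/10$, and with $R$ equal first to the identity and then to $\Pi_Q$. Take a union bound over a $1/20$-net of the unit sphere with at most $41^{J^a}$ points. For small $c_0$, with probability at least $1-4e^{-c_0M}$, every point of the net satisfies $|G_Qv|\le1.1\sqrt M$ and $|\Pi_QG_Qv|\ge0.6\sqrt M$. It follows that

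$$\|G_Q\|\le2\sqrt M,\qquad|\Pi_QG_Qv|\ge\tfrac12\sqrt M\,|v|\quad\text{for all }v. \tag{14}$$

From now on, assume that (14) holds for all $J^b$ cubes $Q$.

*Step 2: the rest of the design.* Put $\Xi_Q=A_Q[\xi_G]$, so that $A_Q[F-F^K]=A'_Q+\tau\Xi_Q$. By (14),

$$\int_{\mathcal Z\times Q}\xi_G^2\le CJ^{-a}H^{-b}\|G_Q\|_{HS}^2\le CJ^{-b}.$$

So (12) gives $\|\Xi_Q\|_{HS}\le C$. By Weyl's inequality,

$$\|\Pi_QA'_Q\|=\sigma_{M/2+1}(A'_Q)\le\rho(F)+C\tau M^{-1/2}. \tag{15}$$

*Step 3: the block.* Let $\delta_I=J^a\int\Theta_I\delta\,dz$. The Cauchy–Schwarz inequality gives $\sum_I\|\delta_I\|_{(Q)}^2\le CJ^a\|\delta\|_Q^2$. Also

$$(\Xi_Q\delta)_D=H^{-b/2}J^{-a}\int\Big(\sum_IG_{DI}\delta_I\Big)\,d\pi_D,$$

where $d\pi_D=H^b\Upsilon_D(w)\psi(Kw_1)\,dw$ is a probability measure on $D$. By (11) and (14),

$$|\Xi_Q\delta|^2\le CH^{-b}J^{-2a}J^b\,\|G_Q\|^2\,J^a\|\delta\|_Q^2\le CJ^{-a}\|\delta\|_Q^2. \tag{16}$$

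Let $\bar\delta$ equal the average of $\delta$ on each cell $I\times Q$. For fixed $Q$, let $v$ be the vector of these averages. Then $\Xi_Q\bar\delta=H^{-b/2}J^{-a}G_Qv$ and $\|\bar\delta\|_Q=J^{-d/2}|v|$. Hence (14) gives

$$|\Pi_Q\Xi_Q\bar\delta|\ge\tfrac12J^{-a/2}\|\bar\delta\|_Q. \tag{17}$$

Apply $\Pi_Q$ to the identity $\tau\Xi_Q\bar\delta=A_Q[F-F^K]\delta-A'_Q\delta-\tau\Xi_Q(\delta-\bar\delta)$. From (15)–(17),

$$\|\bar\delta\|_Q\le\frac{2J^{a/2}}{\tau}\Big\{\big|A_Q[F-F^K]\delta\big|+\rho(F)\|\delta\|_Q\Big\}+C\sqrt{c_0}\,\|\delta\|_Q+C\|\delta-\bar\delta\|_Q. \tag{18}$$

*Step 4: the direct effect.* On each cube of side $1/K$, the product $\delta^KF^K$ is a polynomial in $w$ of degree less than $2s$. So $\int\delta^KF^K\Psi_D=0$, and

$$\int\delta(F-F^K)\Psi_D=\int\delta F\Psi_D-\int(\delta-\delta^K)F^K\Psi_D .$$

By Bessel's inequality and (4),

$$\Big(\sum_Q\big|A_Q[F-F^K]\delta\big|^2\Big)^{1/2}\le\mathcal M_F(\delta)+C\|F\|_\infty K^{-s}\|\delta\|_s .$$

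*Step 5: summation.* We have $\sum_Q\|\bar\delta\|_Q^2=\|\bar\delta\|^2$ and $\sum_Q\|\delta-\bar\delta\|_Q^2\le\|\delta-\bar\delta\|^2+J^{-2s}\|\delta\|_s^2$. By Poincaré's inequality and interpolation, for every $\epsilon>0$,

$$\|\delta-\bar\delta\|\le CJ^{-1}\|\delta\|^{1-1/s}\|\delta\|_s^{1/s}\le\epsilon\|\delta\|+C_\epsilon J^{-s}\|\delta\|_s .$$

Take the $\ell^2$ norm of (18) over $Q$, and use (11) and $\|\delta\|\le\|\bar\delta\|+\|\delta-\bar\delta\|$. The constants in (18) do not depend on $c_0$. For small $\epsilon$ and $c_0$, the term $C(\epsilon+\sqrt{c_0})\|\delta\|$ can be absorbed on the left. This gives (13). ■

Suppose that $\bar f$ is a constant multiple of $F$. The definition of $\Phi$ gives $\mathcal M_F(\delta)\le Cj^{3/2}H^{b/2}|\mathcal T\delta|$. Whenever (13) holds and $C_0J^{a/2}\rho(F)/\tau\le1/2$, we therefore have

$$\Omega_f(\eta)\le C\Big\{J^{-s}+\frac{J^{a/2}}{\tau}\big(K^{-s}+j^{3/2}H^{b/2}\eta\big)\Big\}, \tag{19}$$

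where $C$ may depend on $F$. The next lemma bounds $\rho(F)$.

**Lemma A.4** *Let $F\in\mathcal C^{t,p}$, where $p\le s$ and $tb/a<s-b/2$. There are constants $C_1,C$, depending only on $a,b,s,t,p$, such that*

$$\rho(F)\le C\|F\|_{t,p}\,J^{-t}K^{-p}M^{-1/2}\qquad\text{whenever }M\ge C_1J^a .$$

**Proof** Assume $\|F\|_{t,p}=1$. Put $u=F-F^K$ and $J=2^{i_0}$. Let $u_i$ be the average of $u$ over dyadic cubes of side $2^{-i}$ in the variable $z$, and let $u_{-1}=0$. By (4), both $\|u-u_i\|_\infty$ and $\|u_i-u_{i-1}\|_\infty$ are at most $C2^{-it}K^{-p}$.

Choose $\vartheta$ with $t/(s-b/2)<\vartheta<a/b$, and let $n_i=\lceil2^{\vartheta(i_0-i)}\rceil$. Divide $Q$ into $n_i^b$ equal cubes, and let $P_i$ apply the projection $P$ in $w$ on each of them. The formula for $A_Q[\cdot]$ makes sense on all of $L^2(\mathcal Z\times Q)$, and

$$A_Q[u]=\sum_{i=0}^{i_0}A_Q[u_i-u_{i-1}]P_i+\sum_{i=0}^{i_0}A_Q[u_i-u_{i-1}](1-P_i)+A_Q[u-u_{i_0}].$$

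The first sum has rank at most $C\sum_i2^{ia}n_i^b\le CJ^a$. This is at most $M/8$ if $C_1$ is large.

By (4), $\sup_Q|v-P_iv|^2\le CJ^bn_i^{b-2s}\|v\|_{(Q)}^2$. Hence $\sum_\nu(e_\nu-P_ie_\nu)^2\le CJ^bn_i^{b-2s}$. The argument for (12) bounds the Hilbert–Schmidt norm of the remaining terms by

$$CK^{-p}\Big\{\sum_{i=0}^{i_0}2^{-it}n_i^{-(s-b/2)}+J^{-t}\Big\}\le CJ^{-t}K^{-p}.$$

Removing their leading $M/8$ singular directions proves the lemma. ■

Call a triple $(J,H,K)$ as above *admissible* if $M\ge j^{10}J^a$. There are at most $(j+1)^2$ triples for each $j$. Lemma A.3 applies to all but finitely many admissible triples, and its failure probabilities are summable over them.

**Proof of Theorem 4.2** The lower bound is Theorem 4.1 with $t=0$. For the upper bound, attach an independent matrix $G$ of random signs to each admissible triple. Set

$$\xi=\sum_{(J,H,2^j)\text{ admissible}}\tau_j\,\xi_G,\qquad\tau_j=j^{-4}2^{-jp}.$$

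The derivatives of $\xi_G$ of order $k$ are bounded by $CK^k$, so $\|\xi_G\|_{C^p(\mathcal X)}\le CK^p$. The series therefore converges in $C^p(\mathcal X)$, uniformly over the signs. Its law has compact support, and $\int\xi=0$. We perturb a design by adding $\xi$ to its first component.

Let $\mathcal G$ be the set of $f$ such that $F=\bar f$ satisfies (13), with $\tau=\tau_j$, for all but finitely many admissible triples. It is a countable union of closed sets. Fix any $f$, and apply Lemma A.3 to each block, with $F'$ equal to $\bar f$ plus all the other blocks. The Borel–Cantelli lemma shows that the perturbed $f$ belongs to $\mathcal G$ almost surely.

Now fix a design $f\in\mathcal G$. By Lemma A.4 with $t=0$, admissible triples with large $j$ satisfy

$$J^{a/2}\rho(\bar f)/\tau_j\le Cj^4(J^a/M)^{1/2}\le C/j .$$

So (19) holds for all admissible triples with large $j$.

Given a large $J$, let $K$ be the least power of two with $K\ge J^\kappa(\log J)^{11}$. Let $H$ be the least power of two with $H^b\ge j^{10}J^d$. Since $\kappa\ge d/b$ and $j\asymp\log J$, we have $J\le H\le K$, and the triple is admissible. Since $\kappa(s-p)\ge s+a/2$, we also have $J^{a/2}K^{p-s}\le J^{-s}$. Thus (19) becomes

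$$\Omega_f(\eta)\le C(\log J)^A\big\{J^{-s}+J^{a/2+p\kappa+d/2}\eta\big\}$$

for a fixed $A$. Take $\eta=n^{-1/2}$ and $J\asymp n^{1/(2s+d+a+2p\kappa)}$, and apply Theorem 3.1. ■

**Proof of Theorem 4.3** We first split a block off the unconditioned Gaussian field. Take $H=K$.

For every integer $k\ge0$, the map $v\mapsto\sum_Iv_I\Theta_I$ from $\ell^2$ to $H^k(\mathbb R^a)$ has norm at most $CJ^{k-a/2}$. By interpolation, its norm into $H^{t+a/2}$ is at most $CJ^t$. In the same way, $v\mapsto\sum_Dv_D\Upsilon_D$ has norm at most $CK^p$ into $H^{p+b/2}(\mathbb R^b)$.

The reproducing kernel Hilbert space $\mathbb H$ of $\xi$ is the restriction to $\mathcal X$ of the tensor product of these two Sobolev spaces. So, for $\tau=cJ^{-t}K^{-p}$, the map $\mathcal U:G\mapsto\tau\xi_G$ is a contraction from $\ell^2$ into $\mathbb H$.

Let $\mathcal I$ be the isonormal process on $\mathbb H$ that generates $\xi$. Let $G'$ be an independent standard normal array, and define

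$$G=\big(\mathcal I(\tau\Theta_I\Upsilon_D)\big)_{D,I}+(1-\mathcal U^*\mathcal U)^{1/2}G' .$$

Then $G$ is standard normal, and $\mathrm{Cov}(\xi(z,w),G_{DI})=\tau\Theta_I(z)\Upsilon_D(w)$. So $F-\tau\xi_G$ is uncorrelated with $G$, and hence independent of it.

By Lemma A.3 and the Borel–Cantelli lemma, $F$ almost surely satisfies (13) for all but finitely many admissible triples with $H=K$. Conditioning on the event $\{\min F>0\}$, which has positive probability, preserves this property and (7).

Take $K\asymp J^k$, where $k>d/b$ and $k\ge(s+\lambda)/(s-p)$. The triple $(J,K,K)$ is admissible for large $J$. Provided that $J^{a/2}\rho(F)/\tau\to0$, inequality (19) gives

$$\Omega_f(\eta)\le C\big\{J^{-s}+(\log J)^{3/2}J^{\lambda+pk+bk/2}\eta\big\}. \tag{20}$$

It remains to verify this proviso. Take any $(t',p')$ that is allowed in both (7) and Lemma A.4. Then

$$J^{a/2}\rho(F)/\tau\le CJ^{\,t-t'+k(p-p')+(d-bk)/2}. \tag{21}$$

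(i) Take $t'=0$, $p-p'<b/4$, and $k$ large. The exponent in (21) is then negative. Balancing the two terms of (20) bounds $\Omega_f(\eta)$ by a positive power of $\eta$. Now apply Theorem 3.1.

(ii) The assumption gives $b(s+t+a/2)<ds$, that is, $tb/a<s-b/2$. So every $t'<t$ is allowed. Take $k=d/b+\epsilon$, and then take $(t',p')$ close enough to $(t,p)$ that the exponent in (21) is negative. Balancing (20) at $\eta=n^{-1/2}$ gives $\bar R_n(f)\le Cn^{-\gamma(t,p)+O(\epsilon)}$.

Conversely, Theorem 4.1 and (7) give $R_n(f)\ge cn^{-\gamma(t',p')}$ for all $t'<t$ and $p'<p$. The function $\gamma$ is continuous, and the result follows. ■

### A.5 Section 4.2

We use two facts about polynomials of degree less than $N$ on $[0,1]$. First, their coefficients are at most $C^N$ times their $L^2$ norm, as the explicit formula for the Legendre polynomials shows. Second, the $L^2$ projection onto them approximates $v$ with error at most $CN^{-s}\|v\|_{H^s}$ (Canuto and Quarteroni, 1982).

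**Proof of Theorem 4.4(i)** Let $N$ be large. We construct $\delta$ with $\|\delta\|_s\le CN^s\|\delta\|$, for which $T_f\delta$ is doubly exponentially small in $N$.

Say that $\delta$ is *$(g',k)$-null* if

$$\int\delta(z,w)z^je^{g'(w)z}q(z)\,dz=0\qquad\text{for all }w\text{ and all }0\le j<k .$$

Here and below, primes on $g$ are labels, not derivatives. Let $\chi_0,\dots,\chi_{N-1}$ be the polynomials of degree less than $N$ with $\int\chi_jz^iq\,dz=1\{i=j\}$ for $i<N$. By the first fact, the Gram matrix $(\int z^{i+j}q)_{i,j<N}$ has least eigenvalue at least $C^{-N}$. So $\|\chi_j\|_{C^s}\le C^N$.

*Step 1: changing the index at the cost of $\ell$ moments.* Let $g',g''$ be smooth functions whose derivatives of each order $i\in\{0,\dots,s\}$ are bounded by $C\epsilon^{-i}$, where $\epsilon\le1$. Suppose that $|g''-g'|\le\Delta\le C$. Let $\delta$ be $(g',k+\ell)$-null, with $k\le N$ and $\ell\ge s$.

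Put $\mathcal R_\ell(x)=\sum_{i\ge\ell}x^i/i!$. For $j<k$, the vanishing moments of $\delta$ give

$$\nu_j(w):=\int\delta z^je^{g''z}q\,dz=\int\delta z^je^{g'z}\,\mathcal R_\ell\big((g''-g')z\big)\,q\,dz .$$

The corrected function

$$\delta^+=\delta-e^{-g''(w)z}\sum_{j<k}\chi_j(z)\nu_j(w)$$

is $(g'',k)$-null. For $i\le s$ and $|x|\le\Delta$, we have $|\mathcal R_\ell^{(i)}(x)|=|\mathcal R_{\ell-i}(x)|\le C\Delta^{\ell-s}/(\ell-s)!$. The chain rule and Leibniz's rule therefore give

$$\|\delta^+-\delta\|_s\le C_1^N\,\epsilon^{-s}\frac{\Delta^{\ell-s}}{(\ell-s)!}\,\|\delta\|_s, \tag{22}$$

where $C_1$ does not depend on $N,k,\ell,\epsilon$.

*Step 2: iteration.* Let $\epsilon_i=\exp(-AN2^i)$ for $i\ge0$, where $A$ is a large constant. Mollifying $g$ at scale $\epsilon_i$ gives a smooth function $g_i$ with $\|g-g_i\|_\infty\le C\epsilon_i^\beta$, whose derivatives of order $k\le s$ are bounded by $C\epsilon_i^{-k}$.

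By counting dimensions, the span of $\{\cos(\pi kz):0\le k\le2N\}$ contains a $(0,2N)$-null function $\phi$ with $\|\phi\|=1$. It satisfies $\|\phi\|_s\le CN^s$.

Apply Step 1 to $\phi$ with $g'=0$, $g''=g_0$ and $k=\ell=N$. The result is $(g_0,N)$-null. The factor multiplying $\|\delta\|_s$ in (22) is at most $C^Ne^{sAN}/(N-s)!$, which is below $e^{-N}$ for large $N$.

Now fix an integer $\ell$ with $\beta(\ell-s)\ge2s+1$. Apply Step 1 repeatedly, with $g'=g_i$, $g''=g_{i+1}$, $\epsilon=\epsilon_i^2$ and $\Delta=C\epsilon_i^\beta$. Each time, the factor in (22) is at most $CC_1^N\epsilon_i$, which is below $e^{-N}$ if $A$ was chosen large enough.

After $i_*=\lfloor(N-1)/\ell\rfloor$ such steps we reach a $(g_{i_*},1)$-null function $\delta$ with

$$\|\delta-\phi\|_s\le\{(1+e^{-N})^N-1\}\,CN^s\longrightarrow0 .$$

Thus $\|\delta\|\ge1/2$ and $\|\delta\|_s\le CN^s\|\delta\|$ for large $N$. Moreover,

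$$\|T_f\delta\|\le C\|g-g_{i_*}\|_\infty\|\delta\|\le C\exp(-\beta AN2^{i_*})\,\|\delta\| .$$

Choose $N\asymp\log\log n$ with $2^{i_*}\ge\log n$. Lemma A.2, applied to the span of $\delta$, gives $R_n(f)\ge cN^{-s}$. ■

**Proof of Theorem 4.4(ii)** By Theorem 3.1, it suffices to bound $\|\delta\|$ when $\|\delta\|_s\le1$ and $|\mathcal T\delta|\le n^{-1/2}$. Put

$$\mu_j(w)=\int\delta(z,w)z^je^{g(w)z}q(z)\,dz,\qquad\eta_j=\|\mu_j\|_\infty .$$

Since $\|z^j\delta\|_{\mathcal E}\le1$, the bounds (5) hold for $z^j\delta$ uniformly in $j$. In particular, $\eta_j\le C_2$ for all $j$.

*Step 1: the moment of order zero.* The function $\mu_0$ is Hölder with exponent $\beta'=\min(\beta,1/2)$ and a bounded constant. If $\eta_0>0$, there is a dyadic cube of side $2^{-i}\asymp\eta_0^{1/\beta'}$, with $i\ge1$, on which $\mu_0$ has constant sign and $|\mu_0|\ge\eta_0/2$.

We have $T_f\delta=r\mu_0$, and $r$ is bounded below. The coordinate of $\Phi$ given by the indicator of this cube shows that

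$$|\mathcal T\delta|\ge c\,i^{-3/2}2^{-ib}\eta_0\ge c\,\eta_0^{1+(b+2)/\beta'} .$$

Hence $\eta_0\le Cn^{-\vartheta_0}$ for a fixed $\vartheta_0>0$.

*Step 2: from one moment to the next.* Fix $\alpha'\in(\alpha,1)$. Taylor's theorem and (5) give

$$\big|\mu_j(w')-\mu_j(w)-\{g(w')-g(w)\}\mu_{j+1}(w)\big|\le C\big\{|g(w')-g(w)|^2+|w'-w|^{\alpha'}\big\}.$$

By C.4.1 and the intermediate value theorem, we can choose $w'$ within distance $\epsilon$ of $w$ with $|g(w')-g(w)|=c\epsilon^\alpha$. Therefore

$$\eta_{j+1}\le C\big(\epsilon^{-\alpha}\eta_j+\epsilon^\alpha+\epsilon^{\alpha'-\alpha}\big),\qquad0<\epsilon\le1 .$$

Take $\epsilon=\eta_j/C_2$, or let $\epsilon\to0$ if $\eta_j=0$. This gives $\eta_{j+1}\le C\eta_j^\vartheta$, where $\vartheta=\min(\alpha,\alpha'-\alpha)\in(0,1)$. By induction, $\eta_j\le Cn^{-\vartheta_0\vartheta^j}$, with a constant that does not depend on $j$.

*Step 3: from the moments to the function.* This is the usual stability argument for the Hausdorff moment problem (Talenti, 1987). Let $\delta_N=\sum_{j<N}c_j(w)z^j$ be the projection of $\delta(\cdot,w)$ onto polynomials of degree less than $N$. Then $\|c_j\|\le C^N\|\delta\|$ and $\|\delta-\delta_N\|\le CN^{-s}$. So

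$$c\|\delta\|^2\le\int\delta^2e^{gz}q\le\sum_{j<N}\|c_j\|\,\eta_j+C\|\delta\|\,\|\delta-\delta_N\| .$$

It follows that $\|\delta\|\le C^Nn^{-\vartheta_0\vartheta^N}+CN^{-s}$.

Take $N=\lfloor\log\log n/(2\log(1/\vartheta))\rfloor$, so that $\vartheta^N\ge(\log n)^{-1/2}$. The first term is then at most $(\log n)^C\exp(-\vartheta_0\sqrt{\log n})$, which is negligible. Hence $\Omega_f(n^{-1/2})\le C(\log\log n)^{-s}$. ■
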